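# Responsive Low-Gain Controllers Are Robust to Plant Dynamics Exactly When They Are Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which controllers $\dot u=\eta F(y,u)$ regulate a plant known only through its steady-state map, once the gain $\eta$ is small. We consider globally Lipschitz controllers that are *responsive*, a full-rank condition on their dependence on the measurement. We prove that, at low gain, bounded solutions approach the equilibria for every exponentially stable Lipschitz plant if and only if the steady-state flow is, away from its equilibria, a preconditioned gradient flow with bounded condition number. One explicit time-invariant plant, at one small gain, decides the question. We then show that the safe gradient flow is such a flow when its data are $C^2$, the input and disturbance sets are compact, and its quadratic program is strictly feasible. If this feedback is also Lipschitz, one constant gain gives convergence to the set of critical points for all disturbances and all admissible initial inputs, provided the plant starts near steady state. No convexity or second-order condition is needed.

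## I. Introduction

This paper studies the regulation of a stable dynamical system by a slow controller designed from steady-state information. Online feedback optimization builds such controllers out of optimization algorithms [2]. To handle nonlinear state constraints, Chen, Cothren, Cortés and Dall'Anese [1] use the safe gradient flow of [3]. They prove local exponential stability of nondegenerate minimizers, with a gain bound that depends on the minimizer and hence on the unknown disturbance.

The standard global arguments do not apply to this controller. Its steady-state flow is not given as a gradient flow, and it may have many equilibria, some of them degenerate. This raises a more basic question: which property of a steady-state flow is necessary and sufficient for its convergence to survive the plant dynamics?

*Literature review.* For linear plants, low-gain integral control is governed by a Hurwitz condition on the steady-state gain [4]. The nonlinear results known to us are sufficient conditions. They use strong monotonicity [5], contraction [6], quadratic-type Lyapunov functions [7], or averaged and metrically subregular operators [8]. The closest is [9], which proves that variable-metric gradient flows tolerate fast plants and discusses algorithms that do not. We prove a converse.

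Every differential equation with a strict Lyapunov function is a gradient system in some metric away from its equilibria [10]. That metric can have unbounded condition number, and this is exactly what separates robust from fragile responsive controllers.

For state constraints, global convergence with a static plant is proved in [11]. The designs in [12] enforce the constraints during transients but use a model of the plant dynamics.

*Contributions.* There are two main results.

*(a)* A responsive, globally Lipschitz controller works at low gain on all exponentially stable Lipschitz plants exactly when its steady-state flow is a gradient flow with bounded condition number (Theorem III.3). Such a controller therefore descends a cost, whether or not it was designed to. Necessity is proved with a single test plant. It is exponentially stable for each constant input, but the motion of its input sustains a chaotic oscillation inside it.

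*(b)* Under smoothness, compactness and strict feasibility, the safe gradient flow has this structure, uniformly in the disturbance (Theorem III.5). When the controller of [1] is Lipschitz, it therefore converges from every admissible input and every state near the corresponding steady state, with one gain for all disturbances (Corollary III.6).

## II. Preliminaries and Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $J_g$ for the Jacobian of $g$. Smooth means $C^\infty$, and GAS means globally asymptotically stable. Differential inequalities hold almost everywhere. A *cost centered at* $u^*$ is a smooth, radially unbounded $V:\mathbb R^m\to\mathbb R$ with $V(u^*)=0<V(u)$ for $u\ne u^*$.

*Plant model.* Fix a steady-state map $h:\mathbb R^m\to\mathbb R^{n_y}$ with global Lipschitz constant $L_h$. Constant disturbances are absorbed in $h$ until Section III-B. We consider plants of any finite order,

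$$\dot x=f(x,u),\qquad y=q(x). \tag{1}$$

**Assumption 1** (*Stable plant with steady-state map $h$*). The maps $f$ and $q$ are globally Lipschitz. There are a globally Lipschitz map $\pi$ with $q\circ\pi=h$ and constants $k\ge1$, $a>0$ such that, for every constant input $u$ and every $x(0)$,

$$\|x(t)-\pi(u)\|\le ke^{-at}\|x(0)-\pi(u)\|,\qquad t\ge0. \tag{2}$$

**Lemma II.1** (*Lag function*). Under Assumption 1, there are a Lipschitz function $W(x,u)$ and constants $k_1,\alpha,b>0$ such that $k_1\|x-\pi(u)\|\le W\le kk_1\|x-\pi(u)\|$ and, for every locally Lipschitz input,

$$\|y-h(u)\|\le W,\qquad \dot W\le-\alpha W+b\|\dot u\|. \tag{3}$$

*Controller model.* We close the loop with

$$\dot u=\eta F(y,u),\qquad \eta>0. \tag{4}$$

Write $e=y-h(u)$ and

$$H(u,e):=F(h(u)+e,u),\qquad F_0(u):=H(u,0),\qquad \rho(u):=\|F_0(u)\|.$$

The *steady-state flow* is $\dot u=F_0(u)$.

**Assumption 2** (*Controller*). For some $L\ge1$ and all $u,u',e,e'$,
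$$\|H(u,e)-H(u',e')\|\le L(\|u-u'\|+\|e-e'\|).$$
A closed set $\mathcal U_c\subseteq\mathbb R^m$, possibly all of $\mathbb R^m$, is forward invariant under (4) for every continuous signal $y$.

Let $\mathcal E:=\{u\in\mathcal U_c:F_0(u)=0\}$. The loop (1), (4) is *convergent* if every solution with $u(0)\in\mathcal U_c$ and $u$ bounded satisfies $\operatorname{dist}(u(t),\mathcal E)\to0$ and $x(t)-\pi(u(t))\to0$. For $\mathcal S\subseteq\mathbb R^m$, put $\mathcal S_+:=\{u\in\mathcal S:\rho(u)>0\}$.

**Definition 1** (*Gradient field*). Let $\sigma\in(0,1]$. The field $F_0$ is *$\sigma$-gradient on $\mathcal S$* if some $C^1$ function $V$, defined on an open set containing $\mathcal S_+$, satisfies

$$\nabla V\ne0,\qquad \nabla V^\top F_0\le-\sigma\|\nabla V\|\rho\qquad\text{on }\mathcal S_+. \tag{5}$$

Write $\sigma=2\sqrt\kappa/(1+\kappa)$ with $\kappa\ge1$. Then (5) holds if and only if
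$$F_0(u)=-P(u)\nabla V(u)\quad\text{on }\mathcal S_+,$$
with $P$ continuous, symmetric, positive definite and of condition number at most $\kappa$. One direction is the Kantorovich inequality. For the other, let $n_1=-\nabla V/\|\nabla V\|$ and $n_2=F_0/\rho$, and take a positive multiple of $I-n_1n_1^\top+n_2n_2^\top$. This matrix maps $n_1$ to $(n_1^\top n_2)n_2$ and has extreme eigenvalues $1\pm\sqrt{1-(n_1^\top n_2)^2}$.

A controller that ignores $y$ is unaffected by the plant, so a converse needs a condition that excludes it.

**Definition 2** (*Responsiveness*). Let $c\in(0,1]$. The controller is *$c$-responsive on $\mathcal S$* if, for all $u\in\mathcal S$, unit vectors $\nu$ and $r\in[0,c\rho(u)]$, there is $e$ with

$$\|e\|\le r,\qquad \nu^\top\big(H(u,e)-F_0(u)\big)\ge cr. \tag{6}$$

Integral control $F=By$ is responsive when $B$ has full row rank. Gradient feedback $F=-\nabla\phi(u)-J_h(u)^\top\nabla\psi(y)$ is responsive when $\psi$ is strongly convex and $J_h$ is uniformly injective: take $e=-rJ_h\nu/\|J_h\nu\|$.

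*Problem (Regulation of all stable plants).* Characterize the controllers (4) for which, given any plant satisfying Assumption 1, the loop is convergent at all sufficiently small gains.

## III. Controller Characterization and Stability Analysis

All proofs are given in Section IV.

### A. Robust controllers and gradient flows

Sufficiency does not require responsiveness. It extends the principle of [7], [9] to a condition on the direction of $F_0$ alone.

**Theorem III.1** (*Sufficiency*). Let Assumptions 1 and 2 hold, and let $F_0$ be $\sigma$-gradient on $\mathcal U_c$. Then the loop is convergent whenever
$$0<\eta\le\frac{\alpha\sigma}{6L(b+1)}.$$

**Theorem III.2** (*Necessity, from one plant*). Given $h$, $L$ and $c$, there are a plant $\Sigma^*$ satisfying Assumption 1 and a number $\eta_0\in(0,1/2)$ with the following property. Take any controller that satisfies Assumption 2 with constant $L$ and is $c$-responsive on an open set $\mathcal O\subseteq\mathcal U_c$. If its loop with $\Sigma^*$ is convergent for one gain $\eta\le\eta_0$, then $F_0$ is $\eta$-gradient on $\mathcal O$, with a smooth $V$.

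For a controller with input constraints, $\mathcal O$ typically excludes the points where it saturates. When the controller is responsive everywhere, the two conditions coincide.

**Theorem III.3** (*Characterization*). Let Assumption 2 hold with $\mathcal U_c=\mathbb R^m$, and let the controller be $c$-responsive on $\mathbb R^m$.

(a) The following are equivalent:

1. For every plant satisfying Assumption 1, the loop is convergent for all sufficiently small $\eta$.
2. The loop with $\Sigma^*$ is convergent for one $\eta\in(0,\eta_0]$.
3. $F_0$ is $\sigma$-gradient on $\mathbb R^m$ for some $\sigma>0$.

(b) Let $F_0(u^*)=0$. The equivalence remains true if "convergent" is replaced by "GAS at $(\pi(u^*),u^*)$" and statement 3 is replaced by: $u^*$ is the only zero of $F_0$, and (5) holds on $\mathbb R^m\setminus\{u^*\}$ for some $\sigma>0$ and some cost $V$ centered at $u^*$.

(c) Let $\sigma^*$ be the supremum of the values $\sigma$ in (a), with $\sigma^*=0$ if there are none. There is $c_0>0$, depending only on $h,L,c$, such that the loop with $\Sigma^*$ is convergent for $\eta<c_0\sigma^*$ and is not convergent for $\sigma^*<\eta\le\eta_0$.

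Thus either small gains work for every plant, or no small gain works for $\Sigma^*$. For small $\sigma^*$, part (c) places the first loss of convergence at a gain of order $\kappa^{-1/2}$. Here $\kappa$ is the infimal condition number of the preconditioner over all choices of $V$.

The plant $\Sigma^*$ is Lipschitz but not $C^1$, and the nonconvergent solutions we construct need not fill an open set. The next result addresses these two points and also treats controllers that are not responsive. It uses first-order plants with feedthrough,

$$\dot\xi=u-\xi,\qquad y=h(u)+D\,(u-\xi),\qquad\|D\|\le1. \tag{7}$$

These satisfy (3) with $W=\|u-\xi\|$ and $\alpha=b=1$, however the matrix $D$ varies. The proof of Theorem III.1 therefore applies to them.

**Proposition III.4** (*First-order plants*). Let Assumption 2 hold with $\mathcal U_c=\mathbb R^m$.

(a) Suppose $F(y,u)=By+F_1(u)$, with $\|B^\top\nu\|\ge c$ for all unit $\nu$, where $c\in(0,1]$. If $F_0$ is not $\sigma$-gradient on $\mathbb R^m$, there is a smooth $D=D(u)$ with the following property. For every $\eta\in[9\sigma/c,\,1/(10L)]$, a nonempty open set of initial conditions of (4), (7) gives bounded solutions that stay away from $\mathcal E$.

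(b) Let $F_0(u^*)=0$, with no responsiveness assumed. For all small $\eta$, the point $(u^*,u^*)$ is GAS for (4), (7), uniformly over measurable $D=D(t)$, if and only if there are $\epsilon>0$ and a cost $V$ centered at $u^*$ such that

$$\nabla V(u)^\top H(u,e)<0\qquad\text{for }u\ne u^*,\ \|e\|\le\epsilon\rho(u). \tag{8}$$

### B. The safe gradient controller

We now take the setting of [1]. The state is measured, and its steady-state value is $h(u,w)=h_u(u)+h_w(w)$, where $w\in\mathcal W_c$ is constant and unknown. The target problem is

$$\min_u\ \Phi(u):=\phi(u)+\psi(h(u,w))\quad\text{s.t.}\quad g(u):=\begin{bmatrix}\ell(h(u,w))\\ \gamma(u)\end{bmatrix}\le0. \tag{9}$$

With $J_h:=J_{h_u}$ and $\beta>0$, the controller of [1] is $\dot u=\eta F_\beta(x,u)$, where

$$\begin{aligned}F_\beta(x,u):=\arg\min_\theta\ &\|\theta+\nabla\phi(u)+J_h(u)^\top\nabla\psi(x)\|^2\\ \text{s.t. }&J_\ell(x)J_h(u)\theta\le-\beta\ell(x),\quad J_\gamma(u)\theta\le-\beta\gamma(u).\end{aligned} \tag{10}$$

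The zeros of $F_0(u)=F_\beta(h(u,w),u)$ are the Karush–Kuhn–Tucker (KKT) points of (9) [1], [3].

**Assumption 3** (*Data and strict feasibility*). The maps $\phi,\psi,\ell,\gamma,h_u$ are $C^2$, and $h_w$ is continuous. The sets $\mathcal W_c$ and $\mathcal U_c=\{\gamma\le0\}$ are compact. For each $(u,w)\in\mathcal U_c\times\mathcal W_c$, some $d$ satisfies $g(u)+J_g(u)d<0$.

The last condition is the feasibility and Mangasarian–Fromovitz part of [1, Assumption 5], imposed only at steady state.

**Theorem III.5** (*Gradient structure*). Let Assumption 3 hold and let $\beta>0$. There are $c_1,c_2>0$ such that, for every $w\in\mathcal W_c$, some $C^1$ function $V$ on a neighborhood of $\mathcal U_c$ satisfies

$$\nabla V^\top F_0\le-c_1\rho^2,\qquad\|\nabla V\|\le c_2\rho\qquad\text{on }\mathcal U_c. \tag{11}$$

In particular, $F_0$ is $(c_1/c_2)$-gradient on $\mathcal U_c$. An isolated KKT point is a strict local minimizer of $V$ on $\mathcal U_c$ if it is a local minimizer of (9). Otherwise it is not a local minimizer of $V$ on $\mathcal U_c$.

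As in [1], the closed-loop result needs only regional stability of the plant $\dot x=f(x,u,w)$.

**Assumption 4** (*Regional stability and regularity*). The map $f$ is globally Lipschitz in $(x,u)$, uniformly in $w$. For some $\varrho>0$:

- (i) the bound (2) holds with $\pi=h(\cdot,w)$ and common constants whenever $u\in\mathcal U_c$, $w\in\mathcal W_c$ and $\|x(0)-h(u,w)\|\le\varrho$;
- (ii) $F_\beta$ is defined and Lipschitz on $\{(h(u,w)+e,u):u\in\mathcal U_c,\ w\in\mathcal W_c,\ \|e\|\le\varrho\}$.

In [1], Lipschitz continuity is obtained from a constant-rank condition through [13].

**Corollary III.6** (*One gain for all disturbances*). Let Assumptions 3 and 4 hold and let $\beta>0$. There is $\eta^*>0$ such that, for all $\eta\in(0,\eta^*]$ and all $w\in\mathcal W_c$:

(a) If $u(0)\in\mathcal U_c$ and $\|x(0)-h(u(0),w)\|<\varrho/k$, then $u(t)$ stays in $\mathcal U_c$ and approaches the set of KKT points of (9), and $x(t)-h(u(t),w)\to0$.

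(b) For an isolated KKT point $u^*$, the equilibrium $(h(u^*,w),u^*)$ is asymptotically stable relative to $\{u\in\mathcal U_c\}$ if $u^*$ is a local minimizer. Otherwise it is unstable.

The corollary uses none of the strict complementarity, linear independence and Hessian conditions in [1, Assumption 4], and the initial steady state may violate the state constraints. Unlike [1], it does not assert an exponential rate.

## IV. Proofs

### (a) Proof of Lemma II.1

Let $X_t(x,u)$ be the flow of (1) under a constant input, let $k_1>0$ be a Lipschitz constant of $q$, and put $\alpha=a/2$. Choose $T>0$ with $ke^{-\alpha T}\le1$ and define
$$W(x,u):=k_1\max_{0\le t\le T}e^{\alpha t}\|X_t(x,u)-\pi(u)\|.$$
By (2), the maximum equals the supremum over $t\ge0$. This gives the bounds on $W$ and the inequality $W(X_t(x,u),u)\le e^{-\alpha t}W(x,u)$. By Gronwall's inequality, $W$ is globally Lipschitz. Hence (3) holds with $b$ a Lipschitz constant of $W$ in $u$. ∎

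### (b) Proof of Theorem III.1

We first compare the lag with the speed of the controller.

**Lemma IV.1** (*Invariant cone*). Let $0<\epsilon\le1/(2L)$ and $\eta\le\alpha\epsilon/(3(b+1))$. Consider a solution of $\dot u=\eta H(u,e)$ along which (3) holds, and let $W_0$ be the initial value of $W$. There is $t_1\in[0,\infty]$ such that:

- for $t<t_1$, we have $\epsilon\rho<W\le W_0e^{-\alpha t/2}$ and $\|u(t)-u(0)\|\le W_0$;
- for $t\ge t_1$, we have $W\le\epsilon\rho$.

*Proof.* Where $W\ge\epsilon\rho$,
$$\|\dot u\|\le\eta(\rho+LW)\le\frac{3\eta}{2\epsilon}W\le\frac{\alpha W}{2(b+1)}.$$
There we have $\dot W\le-\alpha W/2$. Since $|\dot\rho|\le L\|\dot u\|$, we also have
$$\tfrac{d}{dt}(W-\epsilon\rho)\le-\alpha W+(b+\tfrac12)\|\dot u\|\le0.$$
So the inequality $W\le\epsilon\rho$ persists once it holds. Let $t_1$ be the first time it holds, and integrate the bounds on $\dot W$ and $\|\dot u\|$ up to $t_1$. ∎

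Take $\epsilon=\sigma/(2L)$ and a solution with $u$ bounded. It suffices to prove that $\rho\to0$ and $W\to0$. This is immediate if $t_1=\infty$.

Otherwise, for $t\ge t_1$ we have $\|\dot u-\eta F_0(u)\|\le\eta\sigma\rho/2$, and so $|\dot\rho|\le2L\eta\rho$. Either $\rho=W=0$ from then on, or $\rho$ never vanishes. In the second case (5) gives

$$\dot V\le-\tfrac12\eta\sigma\|\nabla V\|\rho,\qquad t\ge t_1. \tag{12}$$

Suppose $u(s_j)\to u_\infty$ with $s_j\to\infty$ and $\rho(u_\infty)>0$. Then $V(u(t))$ decreases to $V(u_\infty)$. But $\dot u$ is bounded, so (12) forces a fixed decrease of $V$ in a fixed time after each large $s_j$. This is a contradiction. Hence $\rho\to0$, and $W\le\epsilon\rho\to0$. ∎

### (c) Proof of Theorem III.2

If $F_0$ is not a gradient field, some closed curve is nearly tangent to it. We show that a small, suitably modulated lag makes the controller follow this curve forever. We then generate all the required modulations inside one stable plant.

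**Step 1: A closed curve.** We use a theorem of Hawking [14], in the smooth form due to Bernal and Sánchez [15]. Suppose a smooth time-oriented Lorentzian manifold is *stably causal*: some metric with strictly wider light cones has no closed, piecewise smooth causal curve. Then it carries a smooth function whose differential is positive on every nonzero future-directed causal vector.

**Lemma IV.2** (*Alternative*). Let $0<\sigma<1/2$ and let $\mathcal O$ be open. Either a smooth $V$ satisfies (5) on $\mathcal O_+$, or $\mathcal O_+$ contains a closed, piecewise smooth curve whose tangent makes an angle at most $\arcsin(2\sigma)$ with $F_0$.

*Proof.* If $m=1$, take $V=-u\operatorname{sign}F_0$. For $m\ge2$, work on each component of $\mathcal O_+$. Put $\vartheta=\arcsin\sigma$, and define $\vartheta'>0$ by $\vartheta+3\vartheta'=\arcsin(2\sigma)$. Choose a smooth unit field $n$ within angle $\vartheta'$ of $F_0$.

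For $A\in(0,\pi/2)$, the quadratic form $v\mapsto\|v\|^2\cos^2A-(n^\top v)^2$ is a Lorentzian metric. Its future cone consists of the vectors within angle $A$ of $n$. If no curve as in the statement exists, the metric with $A=\vartheta+2\vartheta'$ has no closed causal curve. The metric with $A=\vartheta+\vartheta'$ is then stably causal.

Hence some smooth $V$ satisfies $\nabla V^\top v<0$ for all $v\ne0$ within angle $\vartheta$ of $F_0$. These vectors include $F_0+d$ for all $\|d\|\le\sigma\rho$. Maximizing over $d$ gives (5). ∎

Take $\sigma=\eta$ and suppose the closed curve exists. Parametrize it so that its velocity is the orthogonal projection of $\eta F_0$ onto its tangent. This gives a periodic solution of

$$\|\dot{\bar u}-\eta F_0(\bar u)\|\le2\eta^2\rho(\bar u). \tag{13}$$

**Step 2: Following the curve.** Set
$$\delta:=\frac{c}{32L},\qquad K:=\max\Big\{L_h,\frac{24L}{c}\Big\}.$$
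Let $D_1,\dots,D_N$ be a $\delta$-net of the unit ball of $\mathbb R^{n_y\times m}$, contained in that ball. Let $s:\mathbb R\to[0,1]$ be smooth and 1-periodic. On $[0,1]$, let it equal one on $[\delta,1-\delta]$ and vanish outside $[\delta/2,1-\delta/2]$.

For a sequence $(i_j)_{j\ge0}$ in $\{1,\dots,N\}$, consider the time-varying plant

$$\dot\xi=v_1,\qquad\dot\zeta=v_2,\qquad y=h(2\xi-\zeta)+Ks(t)D_{i_{\lfloor t\rfloor}}v_2, \tag{14}$$

where $v_1:=u-\xi$ and $v_2:=\xi-\zeta$. Note that
$$\dot v_1=\dot u-v_1,\qquad\dot v_2=v_1-v_2,\qquad u-(2\xi-\zeta)=v_1-v_2.$$

**Lemma IV.3** (*Shadowing*). There is $\eta_0\in(0,1/(4L)]$, depending only on $c,L,L_h$, such that the following holds for $\eta\le\eta_0$. Let $\bar u:[0,\infty)\to\mathcal O_+$ be locally absolutely continuous and satisfy (13). For some sequence $(i_j)$, the solution of (4), (14) with $u(0)=\bar u(0)$ and $v_1(0)=v_2(0)=\eta F_0(\bar u(0))$ satisfies, for all $t\ge0$,

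$$\|u-\bar u\|\le2\eta\rho(\bar u),\qquad v_2\ne0,\qquad\|v_1\|\le2\|v_2\|. \tag{15}$$

*Proof.* All $O(\cdot)$ constants depend only on $c,L,L_h$, and $\eta$ is small relative to them. In particular, $K\eta\le c$. Put
$$\Delta=u-\bar u,\qquad \bar u_j=\bar u(j),\qquad f_j=\eta F_0(\bar u_j),\qquad r_j=\|f_j\|>0.$$
We choose the indices inductively so that

$$\|\Delta(j)\|\le r_j,\qquad\|v_1(j)-f_j\|\le\delta r_j,\qquad\|v_2(j)-f_j\|\le2\delta r_j. \tag{16}$$

This holds for $j=0$. Assume it holds for $j$, and let $t=j+t'$ with $t'\in[0,1]$.

*Estimates valid for every choice of $i_j$.* By (13), $|\frac{d}{dt}\rho(\bar u)|\le2L\eta\rho(\bar u)$. Therefore $\eta\rho(\bar u(t))=(1+O(\eta))r_j$, and

$$\|\bar u(t)-\bar u_j\|\le2r_j,\qquad\|\dot{\bar u}-f_j\|\le6L\eta r_j,\qquad r_{j+1}\ge(1-2L\eta)r_j. \tag{17}$$

We also have
$$\|e\|\le K\|v_2\|+L_h\|v_1-v_2\|,\qquad\|\dot u-f_j\|\le\eta L(\|u-\bar u_j\|+\|e\|).$$
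Gronwall's inequality gives $\|u-\bar u_j\|+\|v_1\|+\|v_2\|=O(r_j)$, and hence $\dot u=f_j+O(\eta r_j)$. Consequently,

$$\Delta(t)=\Delta(j)+O(\eta r_j),\qquad\|u(t)-\bar u_j\|\le3r_j. \tag{18}$$

Solving the two filter equations yields
$$\|v_1-f_j\|\le\big(\delta e^{-t'}+O(\eta)\big)r_j,\qquad\|v_2-f_j\|\le\big(\delta(2+t')e^{-t'}+O(\eta)\big)r_j.$$
Both bounds are at most $3\delta r_j$. Together with (18), this proves (15) on $[j,j+1]$. At $t'=1$ the leading coefficients are strictly below $\delta$ and $2\delta$, respectively. Since $f_{j+1}=f_j+O(\eta r_j)$, the last two inequalities of (16) hold for $j+1$.

*Choice of $i_j$.* If $\|\Delta(j)\|\le r_j/2$, any index works, by (17) and (18). Otherwise let $\nu=-\Delta(j)/\|\Delta(j)\|$. By (6) with $r=Kr_j$, there is $e^*$ with
$$\|e^*\|\le Kr_j,\qquad\nu^\top\big(H(\bar u_j,e^*)-F_0(\bar u_j)\big)\ge cKr_j.$$
The matrix $D^*=e^*f_j^\top/(Kr_j^2)$ has norm at most one and satisfies $KD^*f_j=e^*$. Choose $i_j$ with $\|D_{i_j}-D^*\|\le\delta$.

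When $s(t)=1$,
$$\|e-e^*\|\le6\delta L_hr_j+3\delta Kr_j+\delta Kr_j\le10\delta Kr_j.$$
During the remaining time, of length at most $2\delta$, we have $\|e-e^*\|\le3Kr_j$. Thus $\int_j^{j+1}\|e-e^*\|\,dt\le16\delta Kr_j$. By (17), (18) and Assumption 2,
$$\nu^\top\big(\Delta(j+1)-\Delta(j)\big)\ge\eta r_j\,(cK-16L\delta K-3L-6L)\ge3L\eta r_j.$$
The increment of $\Delta$ is $O(\eta r_j)$, while $\|\Delta(j)\|>r_j/2$. Expanding the norm gives
$$\|\Delta(j+1)\|\le\|\Delta(j)\|-3L\eta r_j+O(\eta^2r_j)\le(1-2L\eta)r_j\le r_{j+1}.$$
This completes the induction. ∎

**Step 3: Generating every sequence.** We build an oscillator whose solutions are filtered symbol sequences, an idea familiar from exactly solvable chaotic systems [16]. Let $(\iota_j)_{j\in\mathbb Z}$ take values in $\{0,1\}$ and let $\lambda>0$. The function
$$p(t):=\frac\lambda2\int_{\mathbb R}e^{-\lambda|t-t'|}s(t')\,\iota_{\lfloor t'\rfloor}\,dt'$$
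satisfies $0\le p\le1$, $|\dot p|\le\lambda$ and $\ddot p=\lambda^2(p-s(t)\iota_{\lfloor t\rfloor})$. Suppose $s(t)\ne0$.

- If $\iota_{\lfloor t\rfloor}=0$, the integrand vanishes within distance $\delta$ of $t$. So $p(t)\le e^{-\lambda\delta}$.
- If $\iota_{\lfloor t\rfloor}=1$, then $s\iota=1$ on an interval of length $1/4$ at distance $\delta/2$ from $t$. So $p(t)\ge\frac12e^{-\lambda\delta/2}(1-e^{-\lambda/4})$.

Fix $\lambda$ so large that the second level exceeds the first. Choose a smooth $S:\mathbb R\to[0,1]$ that equals zero up to the first level and one from the second level on. Then $s(t)S(p(t))=s(t)\iota_{\lfloor t\rfloor}$ for all $t$. Every binary sequence therefore gives a bounded solution of the same equation,
$$\ddot p=\lambda^2\big(p-s(t)S(p)\big).$$

Take $N$ copies $p_1,\dots,p_N$, where copy $i$ encodes the indicator of $i_j=i$, extended by zero to $j<0$. Express $s(t)$ as a smooth function of the state of a harmonic oscillator. We obtain a smooth autonomous system with a smooth output,
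$$\dot\omega=G(\omega),\qquad \hat D(\omega)=s\sum_{i=1}^NS(p_i)D_i,\qquad\omega\in\mathbb R^{2N+2}.$$
There is a constant $R$ such that, for every sequence $(i_j)$, some solution satisfies

$$\|\omega(t)\|\le R,\qquad\hat D(\omega(t))=s(t)D_{i_{\lfloor t\rfloor}},\qquad t\ge0. \tag{19}$$

**Step 4: The test plant.** We scale the oscillator by $\|v_2\|$, so that it dies out when the input stops moving. Let $\chi(v,\omega)$ be smooth and compactly supported, with $\chi=1$ when $\|v\|\le2$ and $\|\omega\|\le R$. For $v_2\ne0$ and $z\in\mathbb R^{2N+2}$, put $\omega=z/\|v_2\|$ and
$$\Gamma(v_1,v_2,z):=\chi\Big(\frac{v_1}{\|v_2\|},\omega\Big)\Big[\|v_2\|G(\omega)+\frac{v_2^\top v_1}{\|v_2\|^2}z\Big],\qquad\Upsilon(v_2,z):=\chi(0,\omega)K\hat D(\omega)v_2.$$
Set both maps to zero when $v_2=0$. Define $\Sigma^*$ by

$$\begin{aligned}&\dot\xi=u-\xi,\qquad\dot\zeta=\xi-\zeta,\qquad\dot z=-z+\Gamma(u-\xi,\xi-\zeta,z),\\ &y=h(2\xi-\zeta)+\Upsilon(\xi-\zeta,z).\end{aligned} \tag{20}$$

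The maps $\Gamma$ and $\Upsilon$ are positively homogeneous of degree one. Each is smooth away from the origin of its domain, because it vanishes near every nonzero point with $v_2=0$. Hence both are globally Lipschitz.

Moreover, $\|\Gamma\|$ is bounded by a multiple of $\|v_2\|$. For constant $u$, the errors $\xi-u$ and $\zeta-u$ decay exponentially, and then so does $z$, with bounds linear in the initial error. Thus Assumption 1 holds with $\pi(u)=(u,u,0)$. The construction uses only $h$, $L$ and $c$.

Take a solution from Lemma IV.3 and the matching $\omega(t)$ from (19), and put $z=\|v_2\|\omega$. By (15), both cutoffs equal one. Also,
$$\dot z=\|v_2\|G(\omega)+\frac{v_2^\top(v_1-v_2)}{\|v_2\|^2}z=-z+\Gamma.$$
The outputs of (14) and (20) agree. So $(\xi,\zeta,z,u)$ solves the loop with $\Sigma^*$.

Apply this to the periodic curve from Step 1. The input $u$ is bounded, and by (15),
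$$\rho(u(t))\ge(1-2L\eta)\rho(\bar u(t))\ge\tfrac12\min_{t'}\rho(\bar u(t'))>0.$$
The loop is therefore not convergent. Hence, if the loop is convergent, the first alternative of Lemma IV.2 holds with $\sigma=\eta$. ∎

### (d) Proof of Theorem III.3

Parts (a) and (c) follow from Theorems III.1 and III.2. In (c), take $c_0=\alpha/(6L(b+1))$ with the constants of $\Sigma^*$. In (b), the implication $1\Rightarrow2$ is immediate.

*$3\Rightarrow1$.* Lemma IV.1 and (12) give

$$V(u(t))\le\max_{\|u'-u(0)\|\le W_0}V(u'),\qquad W\le\max\{W_0,\epsilon\rho(u(t))\}. \tag{21}$$

These bounds imply stability and boundedness of all solutions. Theorem III.1 then gives attractivity.

*$2\Rightarrow3$.* Since the loop is GAS, $u^*$ is the only zero of $F_0$. Regard (13) as a differential inclusion. It is continuous, has compact convex values, and grows at most linearly. Because $|\dot\rho|\le2L\eta\rho$, its solutions either stay at $u^*$ or never reach it.

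Lemma IV.3 and Step 4 associate a closed-loop solution with each solution $\bar u$ of the second kind. Its initial distance from equilibrium is at most a fixed multiple of $\|\bar u(0)-u^*\|$. By (15),
$$\|u-\bar u\|\le2\eta L\|\bar u-u^*\|\le\tfrac12\|\bar u-u^*\|,\qquad\text{so}\qquad\|\bar u-u^*\|\le2\|u-u^*\|.$$
A GAS autonomous Lipschitz system satisfies a $\mathcal{KL}$ estimate. Hence so does (13).

By the converse theorem of Clarke, Ledyaev and Stern [17], an upper semicontinuous inclusion with nonempty compact convex values and a $\mathcal{KL}$ estimate admits a cost $V$ centered at $u^*$ with $\nabla V(u)^\top v<0$ for every admissible velocity $v$ at each $u\ne u^*$. For (13), this reads
$$\nabla V^\top F_0+2\eta\|\nabla V\|\rho<0,$$
which gives (5) with $\sigma=2\eta$. ∎

### (e) Proof of Proposition III.4

Let $\eta\le1/(10L)$. Suppose $\dot u=\eta H(u,e)$ and $\dot v=\dot u-v$, which is the equation of $v=u-\xi$. Put
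$$Y:=\|v-\eta F_0(u)\|-\eta\rho(u)/2.$$
Whenever $\|e\|\le2\eta\rho$, we have $\|\dot u\|\le2\eta\rho$, and so

$$\dot Y\le-\|v-\eta F_0\|+\eta L\|e\|+\tfrac32\eta L\|\dot u\|\le-\|v-\eta F_0\|+5L\eta^2\rho\le-Y. \tag{22}$$

*Part (a).* We may assume that the interval of gains is nonempty, so $\sigma\le1/90$. Take the closed curve of Lemma IV.2. It is uniformly locally injective, since its tangents lie in a narrow cone about $F_0$. A shortest closed subarc therefore exists and is simple. Mollifying this subarc finely gives a smooth embedded closed curve whose tangent is within angle $\arcsin(5\sigma/2)$ of $F_0$.

Let $\mathcal T$ be a thin closed tube around this curve. Its outward normal $\nu$ is orthogonal to the tangent at the nearest point of the curve. Hence $\rho>0$ on $\mathcal T$, and $\nu^\top F_0\le3\sigma\rho$ on $\partial\mathcal T$. Choose a smooth, compactly supported $D(u)$ with $\|D\|\le1$ such that
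$$\Big\|D+\frac{B^\top\nu}{\|B^\top\nu\|}\frac{F_0^\top}{\rho}\Big\|\le\frac{c}{10L}\quad\text{on }\partial\mathcal T.$$

If $Y<0$, then $\|e\|\le\|v\|\le3\eta\rho/2$, so the set $\{Y<0\}$ is forward invariant by (22). On this set, $F_0^\top v/\rho\ge\eta\rho/2$. Since $\|B\|\le L$, at its points with $u\in\partial\mathcal T$ we have
$$\nu^\top\dot u=\eta\,\nu^\top(F_0+BDv)\le\eta\rho\Big(3\sigma-\frac{c\eta}2+\frac{3c\eta}{20}\Big)<0.$$
Thus $\{u\in\operatorname{int}\mathcal T,\ Y<0\}$ is a nonempty, bounded, open, forward invariant set.

*Part (b).* Assume (8), with $\epsilon\le1/(2L)$. Lemma IV.1 gives (21), and hence uniform stability and boundedness. Before $t_1$, both $W$ and $\rho$ obey an exponentially decaying bound. After $t_1$, we have $W\le\epsilon\rho$, and $V$ decreases at a rate bounded below on compact sets that exclude $u^*$. Solutions from a bounded set thus enter any neighborhood of the equilibrium within a time independent of $D$. This proves uniform GAS.

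Conversely, fix a small gain and put $\epsilon=\eta/2$. Let $u$ solve

$$\dot u=\eta H\big(u,\epsilon\rho(u)d(t)\big),\qquad\|d(t)\|\le1, \tag{23}$$

and let $v$ solve $\dot v=\dot u-v$ with $v(0)=\eta F_0(u(0))$. By (22), $Y\le0$ at all times. Hence $e=\epsilon\rho d$ satisfies $\|e\|\le\eta\rho/2\le\|v\|$. Taking $D=ev^\top/\|v\|^2$, and $D=0$ when $v=0$, realizes $u$ as a solution of (4), (7).

So (23) is GAS uniformly in $d$. For locally Lipschitz systems with disturbances in a compact set, uniform GAS implies a smooth, radially unbounded common strict Lyapunov function [18]. This is (8). ∎

### (f) Proof of Theorem III.5

All constants below are independent of $w$. By compactness, there are a bounded open set $\mathcal N\supset\mathcal U_c$ and $s_0,R>0$ such that each $u\in\mathcal N$ admits $\hat d$ with
$$\|\hat d\|\le R,\qquad g+J_g\hat d\le-s_0\mathbf 1.$$
Let $M_0$ bound the first and second derivatives of $\Phi$ and of each $g_i$ within distance one of $\mathcal N$. Let $\mu:=\max\{0,\max_ig_i\}$ and $\mathcal C(u):=\{d:g+J_gd\le0\}$. For $\tau>0$, define

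$$V_\tau(u):=\Phi(u)+\min_{d\in\mathcal C(u)}\Big\{\nabla\Phi(u)^\top d+\frac\tau2\|d\|^2\Big\}. \tag{24}$$

Functions of this type go back to Fletcher's exact penalty [19] and are related to the forward–backward envelope [20]. Let $d_\tau$ be the minimizer and put $\theta_\tau:=\tau d_\tau$. Then $\theta_\tau$ is the projection of $-\nabla\Phi$ onto $\tau\mathcal C(u)$, and $F_0=\theta_\beta$. We will use $V_\tau$ with $\tau$ much larger than $\beta$.

**Step 1: Comparing two parameters.** Let $r=\beta/\tau\le1$. Adding the variational inequalities for $d_\beta$ and $d_\tau$ gives $(\theta_\beta-\theta_\tau)^\top(d_\tau-d_\beta)\ge0$. That is,
$$(1+r)F_0^\top\theta_\tau\ge\rho^2+r\|\theta_\tau\|^2.$$
The arithmetic–geometric mean and Cauchy–Schwarz inequalities yield

$$F_0^\top\theta_\tau\ge\sqrt r\,\rho\|\theta_\tau\|,\qquad\rho\le\|\theta_\tau\|\le\rho/r. \tag{25}$$

**Step 2: Multipliers.** The point $\frac{\mu}{\mu+s_0}\hat d$ lies in $\mathcal C(u)$. Since projections are nonexpansive,
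$$\|\theta_\tau\|\le M_0+\tau R\mu/s_0.$$
Let $\mathcal L=\Phi+\lambda^\top g$. Every multiplier $\lambda\ge0$ of (24) satisfies $\nabla_u\mathcal L=-\theta_\tau$ and $\lambda^\top(g+J_gd_\tau)=0$. Hence
$$s_0\|\lambda\|_1\le-\lambda^\top(g+J_g\hat d)=(\nabla\Phi+\theta_\tau)^\top(\hat d-d_\tau)\le(M_0+\|\theta_\tau\|)\Big(R+\frac{\|\theta_\tau\|}\tau\Big).$$

For fixed $\tau$, the multipliers are thus bounded on $\mathcal N$. Passing to limits in the optimality conditions shows that $\theta_\tau$ is continuous. On $\{\mu\le1/\tau\}$, the bound is independent of $\tau\ge1$. So on that set $\|\nabla_u^2\mathcal L\|\le M$, with $M$ independent of $\tau$.

Put $M':=2M_0+2M_0^2(R+1)/s_0$, and fix
$$\tau>\max\{\beta,\ 4M^2/\beta,\ 2M'+2\}.$$

**Step 3: A Lipschitz cost.** By duality,
$$V_\tau=\max_\lambda\Big\{\mathcal L-\frac1{2\tau}\|\nabla_u\mathcal L\|^2\Big\},$$
where $\lambda\ge0$ may be restricted to a fixed compact set. Hence $V_\tau$ is locally Lipschitz. Where it is differentiable, its gradient equals that of an active maximand:
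$$\nabla V_\tau=-\big(I-\tau^{-1}\nabla_u^2\mathcal L\big)\theta_\tau.$$
By (25), $\|\nabla V_\tau\|\le C\rho$ on $\mathcal N$ for some $C$. Since $M/\tau\le\sqrt r/2$, (25) also gives
$$\nabla V_\tau^\top F_0\le-\tfrac12\sqrt r\,\rho^2\quad\text{on }\{\mu\le1/\tau\}.$$

If $\mu=g_i>0$, the constraints of (10) give $\nabla g_i^\top F_0\le-\beta\mu$, and so $\beta\mu\le M_0\rho$. Therefore, almost everywhere,
$$\nabla(\mu^2)^\top F_0\le-2\beta\mu^2,\qquad\|\nabla(\mu^2)\|\le2M_0^2\rho/\beta.$$
Choose $A$ with $2A\beta/\tau^2\ge(C+1)\sup\rho^2$, the supremum being over $\mathcal N\times\mathcal W_c$. Put $\tilde V:=V_\tau+A\mu^2$. Considering $\mu\le1/\tau$ and $\mu>1/\tau$ separately, we obtain, for some $C'$,

$$\nabla\tilde V^\top F_0\le-\tfrac12\sqrt r\,\rho^2,\qquad\|\nabla\tilde V\|\le C'\rho\qquad\text{a.e. on }\mathcal N. \tag{26}$$

**Step 4: Smoothing.** Let $(\chi_i)$ be a locally finite smooth partition of unity with compact supports in $\mathcal N_+$. On $\mathcal N_+$, set $V=\sum_i\chi_i\tilde V_i$, where each $\tilde V_i$ is a mollification of $\tilde V$. Then
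$$\nabla V=\sum_i\chi_i\nabla\tilde V_i+\sum_i(\tilde V_i-\tilde V)\nabla\chi_i.$$
The field $F_0$ is continuous, and the conditions (26) are convex in the gradient. Sufficiently fine mollifications therefore give (11) on $\mathcal N_+$ with $c_1=\sqrt r/4$ and $c_2=2C'$, together with
$$|V-\tilde V|\le\min\{\|d_\tau\|^2,\ \operatorname{dist}(u,\mathbb R^m\setminus\mathcal N_+)^2\}.$$

At zeros of $F_0$, set $V=\tilde V$, which equals $\Phi$ there. By (26), $\tilde V$ is differentiable with zero gradient at such points. By the last bound, so is $V$. Since $\|\nabla V\|\le c_2\rho$, the function $V$ is $C^1$ on $\mathcal N$.

**Step 5: Minimizers.** Let $u^*$ be an isolated KKT point. If $u$ is feasible, then $0\in\mathcal C(u)$, and strong convexity gives $V_\tau\le\Phi-\frac\tau2\|d_\tau\|^2$. Thus $V\le\Phi$ on the feasible set. If $u^*$ is not a local minimizer of (9), there are consequently feasible points arbitrarily near $u^*$ with $V<V(u^*)$.

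Now let $u^*$ be a local minimizer. For $u\ne u^*$ near $u^*$, the vector $d=d_\tau(u)$ is small and nonzero. Put $t=2M_0\|d\|^2/s_0$ and $d'=(1-t)d+t\hat d$. Then $t\le1$ and $\|d'\|\le2\|d\|\le1$. Taylor's formula gives
$$g_i(u+d')\le-ts_0+2M_0\|d\|^2=0,\qquad\Phi(u+d')\le\Phi(u)+\nabla\Phi(u)^\top d+M'\|d\|^2.$$
So $u+d'$ is a feasible point near $u^*$, and
$$V(u)\ge\Phi(u+d')+(\tau/2-M'-1)\|d\|^2>\Phi(u^*)=V(u^*).\qquad∎$$

### (g) Proof of Corollary III.6

By (10), $F_\beta$ lies in the linearized cone of $\mathcal U_c$, which equals the tangent cone under Assumption 3. Hence solutions exist, are unique, and keep $u$ in $\mathcal U_c$ while $\|e\|<\varrho$.

Define $W$ as in the proof of Lemma II.1, with $k_1=1$. It satisfies the conclusions of that lemma while $\|e\|<\varrho$. The constants $\alpha,b,L$ do not depend on $w$.

Choose $\sigma\le c_1/c_2$ so small that $\epsilon=\sigma/(2L)$ satisfies $\epsilon\rho<\varrho/2$ on $\mathcal U_c\times\mathcal W_c$. Put $\eta^*=\alpha\sigma/(6L(b+1))$. While $\|e\|<\varrho$, Lemma IV.1 gives
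$$\|e\|\le W\le\max\{W_0,\varrho/2\}<\varrho.$$
So the solution never leaves this region. The proof of Theorem III.1 now applies and gives (a).

For (b), take a small closed ball about $u^*$ that contains no other KKT point. Suppose $u^*$ is a local minimizer. Then $V>V(u^*)$ on the part of the ball's boundary that lies in $\mathcal U_c$. By (21), solutions starting close enough to the equilibrium stay in the ball, with $W$ small. By (a), they converge to the equilibrium.

If $u^*$ is not a local minimizer, choose $u(0)\in\mathcal U_c$ arbitrarily near $u^*$ with $V(u(0))<V(u^*)$, and let $x(0)=h(u(0),w)$. Then $t_1=0$ and $V$ is nonincreasing, so $u$ cannot converge to $u^*$. By (a), it must leave the ball. ∎

## V. Representative Examples

*Integral control.* Let $F(y,u)=-y$. If $h(u)=Au$, the condition in Theorem III.3(b) holds exactly when $-A$ is Hurwitz, and a quadratic $V$ suffices. This recovers the linear condition of [4].

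Next, let $Q$ be the rotation of the plane by a right angle, and let
$$h(u)=Qu+\frac{\|u\|^2}{1+\|u\|^2}\,u.$$
This map is strictly monotone and the steady-state flow is GAS, so the flow is a gradient system in the sense of [10]. However, the angle between $F_0$ and a circle about the origin tends to zero with the radius. Any $V$ satisfying (5) would decrease strictly around a small circle, which is impossible. Hence $\sigma^*=0$, and the loop with $\Sigma^*$ is not convergent for any $\eta\le\eta_0$.

*A degenerate constrained problem.* Take any plant with $h(u,w)=u+w$ that meets the plant conditions of Assumption 4 for $\varrho=1/2$. Let
$$\phi(u)=u_2,\quad\psi=0,\quad\ell(x)=\sin^3x_1-x_2,\quad\mathcal U_c=[-3,3]^2,\quad\mathcal W_c=[-1,1]^2,$$
with the box described by four affine constraints.

The program (10) is strictly feasible for $\|e\|\le1/2$: take $\theta_1$ small and pointing into the box, and take $u_2+\theta_2/\beta$ just below $3$. A family of constraint gradients can change rank only if it contains the state constraint and a bound on $u_2$, at a point where $\partial\ell/\partial x_1=0$. There, activity of the state constraint in (10) gives $|u_2+\theta_2/\beta|\le5/2$, so those bounds are inactive. The constant-rank condition therefore holds, and $F_\beta$ is Lipschitz by [13].

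Corollary III.6 gives one gain for all $w$. For $w=(\pi-3,0)$, there are four KKT points, with $x_1\in\{-\pi/2,0,\pi/2,\pi\}$. The first and last are asymptotically stable, and the other two are unstable. At $x_1=\pi$, an input bound is active with zero multiplier, and the cost grows only cubically along the state constraint. The stability theorem of [1] does not apply there.

## VI. Conclusions

For responsive, globally Lipschitz controllers, low-gain convergence on all exponentially stable Lipschitz plants is equivalent to a gradient structure with bounded condition number, and one plant tests for it. The safe gradient flow has this structure under Assumption 3. Under Assumption 4 as well, it converges with a single gain for all disturbances, without convexity or nondegeneracy.

Two questions remain open. We do not know whether a single time-invariant test plant can be chosen continuously differentiable. The converse also does not cover controllers with internal states that the plant does not receive, such as primal–dual flows.
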